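# Asynchronous Unsourced Multiple Access Without Wrapping: A Finite-Blocklength Bound and the Logarithmic Cost of Delays for $n^\kappa$ Users, $1/2<\kappa<1$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Gaussian asynchronous unsourced multiple access channel (AUMAC), $K$ users share a codebook of length $n$ and arrive with unknown delays of at most $\alpha n$, where $\alpha<1$. We give an explicit random-coding bound on the per-user probability of error (PUPE) that avoids the noise enhancement of wrap-decoding. At fixed total power $\sigma$ and $K=o(n/\log n)$, it is first-order optimal for vanishing PUPE. For fixed $\sigma$, $0<\alpha<1$ and $K=\lfloor n^\kappa\rfloor$ with $1/2<\kappa<1$, we also prove matching bounds over all codes. With $M$ messages and PUPE $\epsilon$, the largest value of $(1-\epsilon)\log(M/K)$ is $\frac{n}{2K}\log(1+\sigma)-\psi(\kappa)\log n+o(\log n)$, where $\psi$ is explicit, positive and has four linear pieces. This holds whether or not the receiver knows the arrival times.

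## I. Introduction

The unsourced multiple access channel [1] models many uncoordinated devices that send short packets from one codebook. Most finite-blocklength analyses, such as [1], [2], assume that the packets are aligned.

For the classical multiple access channel, delays that are small relative to the blocklength leave the capacity region unchanged [3]. In the unsourced setting, delays can help on the binary adder channel [6], and practical asynchronous schemes appear in [7], [8]. Exponentially large delays are treated in [9].

The closest work is that of Wu, Lin, Mross and Jorswieck. They first studied a receiver that knows the delays and stops after $n$ symbols [4]. Their wrap-decoder [5] needs no delay information and gives the best PUPE bound we know for this model. That bound has three limitations. Wrapping doubles the noise in $\alpha n$ positions, every wrong message is counted with all $1+\alpha n$ delays, and the saddlepoint remainder is not explicit. No matching converse is given.

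Theorem 1 addresses these limitations. Theorems 2 and 3 then determine the unavoidable cost of the delays, up to $o(\log n)$ nats per user, at fixed total power with $K=\lfloor n^\kappa\rfloor$ and $1/2<\kappa<1$. Whatever the output reveals about the delays is subtracted from the payload. Almost periodic codewords hide their delays, but too much periodicity prevents the output from resembling white noise. The function $\psi$ is the optimal compromise.

Our decoders use the standard information-density tests over all subsets of users, as in [1], [2]. The converse applies a transportation inequality to the output of a good code, an idea used in [10]. It also removes a subspace of unusually high energy, a device that appears in [11]. Its combinatorial input is a theorem of Szemerédi and Vu [12].

*Notation:* Logarithms are natural and $C(x)=\frac12\log(1+x)$. The density of $\mathcal N(0,\mathbf I+\Sigma)$ is $f_\Sigma$. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. On $\mathbb T=\mathbb R/\mathbb Z$, $\|\omega\|$ is the distance to zero and $|F|$ is Lebesgue measure. We write $a\lesssim b$ for $a=O(b)$, and $a\asymp b$ if also $b\lesssim a$.

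## II. System Model and Preliminaries

The messages $W_1,\dots,W_K$ are independent and uniform on $[M]$, where $M\ge K$.

**Definition 1.** Let $\alpha\in[0,1)$ and $D=\lfloor\alpha n\rfloor$. A delay vector is an element $d\in\{0,\dots,D\}^K$. The map $T_e:\mathbb R^n\to\mathbb R^{n+D}$ places a vector in positions $e+1,\dots,e+n$. The output is
$$Y=\sum_{i=1}^K T_{d_i}x_{W_i}+Z,\qquad Z\sim\mathcal N(0,\mathbf I).$$

**Definition 2.** An $(n,M,\epsilon,K,\alpha)$-code consists of codewords with $\|x_m\|^2\le nP'$ and a decoder that maps $Y$ to a list of $K$ messages. User $i$ is in error if $W_i$ is missing from the list or equals another user's message. The PUPE is the average of the $K$ error probabilities. It must be at most $\epsilon$ for every $d$.

**Definition 3.** A code *with delay information* is defined in the same way, except that the decoder also receives the sorted delay vector. The codebook does not depend on $d$.

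A *hypothesis* $h$ is a set of $K$ pairs $(m,\hat d)$ with distinct messages. Suppose the codewords are independent with $x_m\sim\mathcal N(0,\Lambda_m)$. For $S\subseteq h$, put $X_S=\sum_S T_{\hat d}x_m$, $\Sigma_S=\sum_S T_{\hat d}\Lambda_mT_{\hat d}^\top$, and
$$\imath_S(h)=\log\frac{f_0(Y-X_h)}{f_{\Sigma_S}(Y-X_{h\setminus S})}.\tag{1}$$

## III. Main Results

### A. A Finite-Blocklength Bound Without Delay Information

**Theorem 1.** Fix $0<P\le P'$ and $a_1,\dots,a_K>0$. Draw the codewords independently from $\mathcal N(0,P\mathbf I)$, and let a user stay silent if its codeword violates the power constraint. There is a decoder without delay information such that, for every $d$, the PUPE averaged over the codebook is at most
$$p_0+\sum_{u=1}^K\binom Ku e^{-a_u}+\sum_{s=1}^K\frac sK\binom Ks\frac{\binom{M-K}{s}N_s}{(1+sP)^{n/2}}\sum_{r=0}^{K-s}\frac{\binom{K-s}{r}D^r\,e^{\delta_{s+r}}}{\big(1+\frac{rP}{1+(s+r)P}\big)^{n/2}},\tag{2}$$
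where
$$p_0=\frac{K(K-1)}{2M}+K\Pr\Big(\chi_n^2>\frac{nP'}{P}\Big),\qquad \delta_u=\sqrt{2a_u\min\{n+D,\,nuP\}}+a_u,$$
$$N_s=\min\Big\{(D+1)^s,\ (D+1)\coth^s\frac{\beta_s}{2}\Big\},\qquad \beta_s=\frac2s\big(2C(sP/2)-C(sP)\big).$$

Appendix A gives the proof. As in the proof in [5], the average over the codebook is taken for each fixed $d$.

In (2), $s$ counts wrong messages and $r$ counts correct messages with wrong delays. The factor $\coth(\beta_s/2)$ does not depend on $D$, because widely spread packets occupy more channel uses and are easier to decode.

**Corollary 1.** Let $KP'=\sigma$ be fixed, $K=o(n/\log n)$ and $0<\eta<1$. If $M=\lfloor e^{(1-\eta)nC(\sigma)/K}\rfloor$, then (2) tends to zero for suitable $P$ and $a_u$.

*Proof.* Take $P=(1-\eta/2)P'$ and $a_u=2u\log n$. The first two terms vanish, and $\delta_u=o(un/K)$. Concavity gives $C(sP)\ge(1-\eta/2)\frac sKC(\sigma)$. Hence the $(s,r)$ term is at most $e^{-c(s+r)n/K}$ for some $c>0$. ∎

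By Fano's inequality with all delays zero, the leading term $nC(\sigma)/K$ is optimal for vanishing PUPE.

The bound of [5, Theorem 1] cannot reach this leading term when $\alpha>0$. It requires a positive stationary point of the convex function $g(s,t,\cdot)$ defined there, so the slope at zero must be nonpositive. That slope is smallest at $t=1/(2+2\alpha)$, where it equals
$$\log\Big[\tbinom{M-K}{s}(1+\alpha n)^s\Big]-nC\Big(\frac{sP}{1+\alpha}\Big).$$
Taking $s=K$ shows that the bound applies only if
$$\log\frac MK\le\frac nK\,C\Big(\frac{\sigma}{1+\alpha}\Big)-\log n+O(1).\tag{3}$$

### B. The Cost of Delays With and Without Delay Information

Fix $\alpha\in(0,1)$, $\sigma>0$ and $\kappa\in(\frac12,1)$. Let $K=\lfloor n^\kappa\rfloor$ and $P'=\sigma/K$. Define
$$\psi(\kappa)=\min\Big\{\kappa,\ \max\Big\{\tfrac{3(1-\kappa)}2,\tfrac{1+\kappa}4\Big\},\ 2(1-\kappa)\Big\}=\begin{cases}\kappa,&\frac12<\kappa\le\frac35,\\ \frac32(1-\kappa),&\frac35\le\kappa\le\frac57,\\ \frac14(1+\kappa),&\frac57\le\kappa\le\frac79,\\ 2(1-\kappa),&\frac79\le\kappa<1,\end{cases}$$
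and
$$L_n=\frac nK\,C(\sigma)-\psi(\kappa)\log n.$$

**Theorem 2.** In this regime there are deterministic $(n,M,\epsilon,K,\alpha)$-codes without delay information such that
$$\log(M/K)\ge L_n-o(\log n)\qquad\text{and}\qquad\epsilon\log M=o(\log n).$$

**Theorem 3.** In this regime every $(n,M,\epsilon,K,\alpha)$-code, with or without delay information, satisfies
$$(1-\epsilon)\log(M/K)\le L_n+o(\log n).$$

The proofs are in Appendices B and C. Theorem 2 improves both terms of (3), with one codebook that serves all delay vectors. Theorem 3 shows that neither term can be improved further when $\epsilon\log M=o(\log n)$.

For $D=0$, Appendix B with $N=1$ and Fano's inequality give the same statements with $\psi=0$. Thus $\psi(\kappa)\log n$ is the price of asynchronism. It depends on neither $\alpha$ nor $\sigma$.

## IV. Numerical Results

We use the parameters of [5]: $n=4000$, $\log M=100$, $\epsilon=0.05$ and $E_b/N_0=nP'/(2\log_2M)$. In (2) we take $D=1600$, $P'=1.1P$ and $a_u=\log\big(40K\binom Ku\big)$, without optimization. Since (2) increases with $D$, the results hold for all $\alpha\le0.4$.

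For $K=50,100,160$ we choose $P=0.277,\ 1.78,\ 21.8$, respectively. The Chernoff bound gives $p_0<0.014$, and the second term of (2) equals $0.025$. The double sum is below $10^{-3}$. Its largest term is $(s,r)=(K-1,0)$, which is below $e^{-13}$ in each case.

| Sufficient $E_b/N_0$ (dB) | $K=50$ | $K=100$ | $K=160$ |
|---|---|---|---|
| [5], no delay information, $\alpha=0.4$ | 8.18 | 16.42 | 27.64 |
| [5], no delay information, $\alpha=0.2$ | 7.18 | 15.44 | 26.72 |
| [5], with delay information, $\alpha=0.2$ | 6.90 | 15.38 | 26.66 |
| Theorem 1, no delay information, $\alpha\le0.4$ | **6.26** | **14.34** | **25.22** |

The values from [5] omit its remainder term. We do not claim that (2) is the smaller bound at every finite parameter value.

## V. Conclusions

At fixed total power and $K=o(n/\log n)$, decoding without wrapping recovers the first-order synchronous payload. For $K=\lfloor n^\kappa\rfloor$ with $1/2<\kappa<1$, the remaining cost is $\psi(\kappa)\log n$ nats per user, and knowing the arrival times changes it by only $o(\log n)$. The logarithmic term for other growth rates of $K$, and the exact payload at a fixed positive PUPE, are not determined here.

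## Appendix A: Proof of Theorem 1

We use three short lemmas. The first is standard.

**Lemma 1.** Let $X,Z'$ be independent centered Gaussian vectors in $\mathbb R^{n+D}$ with $\operatorname{Cov}Z'\succeq\mathbf I$. Let $\imath$ be the information density between $X$ and $X+Z'$, and let $V\ge\min\{n+D,\operatorname{tr}\operatorname{Cov}X\}$. Each of the events $\pm(\imath-\mathbb E\imath)>\sqrt{2Va}+a$ has probability at most $e^{-a}$.

*Proof.* After whitening $Z'$, let $\lambda_j$ be the eigenvalues of the signal covariance. For $|t|<1$,
$$\log\mathbb Ee^{t(\imath-\mathbb E\imath)}=-\tfrac12\sum_j\log\Big(1-\frac{t^2\lambda_j}{1+\lambda_j}\Big)\le\frac{Vt^2}{2(1-|t|)}.$$
The Chernoff bound gives the claim. ∎

For $d\in\{0,\dots,D\}^s$, let $k_\ell=\#\{i:d_i<\ell\le d_i+n\}$. Put $I(d)=\sum_\ell C(k_\ell P)$ and $\Gamma(d)=\min_{z\in\{0,\dots,D\}}\sum_i|d_i-z|$.

**Lemma 2.** We have $I(d)\ge nC(sP)+\beta_s\Gamma(d)$ and $\sum_de^{-I(d)}\le N_s(1+sP)^{-n/2}$.

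*Proof.* For $\ell\le n$, $k_\ell=\#\{i:d_i<\ell\}$ and $k_{\ell+n}=s-k_\ell$. By concavity,
$$C(kP)+C((s-k)P)-C(sP)\ge\beta_s\min\{k,s-k\}.$$
Also $\sum_{\ell\le n}\min\{k_\ell,s-k_\ell\}=\Gamma(d)$, with $z$ a median. This gives the first claim. For the second, sum over $z$ and use $\sum_{j\in\mathbb Z}e^{-\beta|j|}=\coth(\beta/2)$, or simply use $\Gamma\ge0$. ∎

The next bound is of the type studied by Ostrowski [13].

**Lemma 3.** If $A$ has nonnegative entries, zero diagonal and column sums $\varrho_\ell<1$, then $\det(\mathbf I-A)\ge\prod_\ell(1-\varrho_\ell^2)^{1/2}$.

*Proof.* The determinant is affine in each column. We may therefore assume that column $\ell$ has the single entry $\varrho_\ell$, in a row $\pi(\ell)\ne\ell$. The determinant is then the product of $1-\prod_{\ell\in\gamma}\varrho_\ell$ over the cycles $\gamma$ of $\pi$. The cycles are disjoint and have length at least two. Now use $1-ab\ge\sqrt{(1-a^2)(1-b^2)}$. ∎

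At an additive cost of $p_0$, we analyze the system with distinct messages and no silencing. The decoder outputs the messages of any $h$ satisfying
$$\imath_S(h)\ge I(\hat d_S)-\delta_{|S|}\quad\text{for all nonempty }S\subseteq h.$$
By Lemma 1, the true hypothesis fails with probability at most $\sum_u\binom Kue^{-a_u}$.

Fix a hypothesis with $s\ge1$ unsent messages and $r$ sent messages at wrong delays. Let $S$ consist of these $s+r$ pairs. Put $Y_1=Y-X_{h\setminus S}$ and $Y_2=X_S+Z'$, where $Z'$ is fresh standard noise. The density of $Y_2$ is $f_{\Sigma_S}$. Hence
$$\mathbb Ee^{\imath_S(h)}=\int\frac{p_{Y_1,Y_2}(y,y)}{p_{Y_2}(y)}\,dy=\int p_{Y_1|Y_2}(y\mid y)\,dy=\frac1{|\det(\mathbf I-A)|},$$
where $\mathbb E[Y_1\mid Y_2]=AY_2$. The last step uses that $Y_1-AY_2$ is independent of $Y_2$.

Here $A=P\sum_iT_{d_i}T_{\hat d_i}^\top(\mathbf I+\Sigma_S)^{-1}$, summed over the $r$ shifted messages. It is nonnegative, and its diagonal vanishes because $d_i\ne\hat d_i$.

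Let $k'_\ell$ and $k''_\ell$ count the unsent and the shifted entries of $h$ that cover position $\ell$. The column sums of $A$ are $\varrho_\ell=k''_\ell P/(1+(k'_\ell+k''_\ell)P)$. Therefore
$$\big(1+(k'_\ell+k''_\ell)P\big)(1-\varrho_\ell^2)=(1+k'_\ell P)(1+\varrho_\ell).$$
By Markov's inequality and Lemma 3, $h$ is accepted with probability at most
$$e^{\delta_{s+r}}\,e^{-I(\hat d_{\rm unsent})}\prod_\ell(1+\varrho_\ell)^{-1/2}.$$

Since $k''_\ell\le r$ and $\sum_\ell k''_\ell=nr$, concavity gives
$$\prod_\ell(1+\varrho_\ell)\ge\prod_\ell\Big(1+\frac{k''_\ell P}{1+(s+r)P}\Big)\ge\Big(1+\frac{rP}{1+(s+r)P}\Big)^n.$$
Sum over the delays of the unsent messages by Lemma 2. There are $\binom Ks\binom{M-K}s\binom{K-s}rD^r$ remaining choices, and each loses a fraction $s/K$ of the messages. This proves (2). ∎

## Appendix B: Proof of Theorem 2

Fix a small $\eta\in(0,2\kappa-1)$. Constants may depend on $\eta,\alpha,\sigma,\kappa$. Put
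$$P=P'-1/n,\qquad E=nP\asymp n^{1-\kappa},\qquad J=\lfloor n^{2\kappa-1-\eta}\rfloor.$$
Here and in Appendix D, $\sigma$ denotes $KP$. This changes $L_n$ by $O(1)$. "With overwhelming probability" (w.o.p.) means with probability $1-n^{-\omega(1)}$, uniformly in $d$. We condition on distinct messages.

### Step 1: The codebook

Partition $\mathbb T$, up to a null set, into symmetric cells $F_u$. Let $\Lambda_u$ be the $n\times n$ Toeplitz matrix with spectral density $P\,\mathbf 1_{F_u}/|F_u|$.

Each message independently receives a type. With probability $\eta$ it is *white*, with covariance $P\mathbf I$. With probability $(1-\eta)|F_u|$ it has covariance $\Lambda_u$. Its codeword is then drawn from the centered Gaussian law with that covariance. Every covariance has diagonal $P$, and their mean is $P\mathbf I$.

For a given type, let $\rho(e)^2=\mathbb E\|T_{d+e}x-T_dx\|^2$. Since $|e|\le\alpha n$,
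$$\rho(e)^2=2|e|P+2(n-|e|)P\operatorname*{avg}_{\omega\in F_u}(1-\cos2\pi e\omega)\asymp\frac{|e|}K+E\operatorname*{avg}_{\omega\in F_u}\|e\omega\|^2.\tag{4}$$

Let $R=3\log n$. For each type we partition the delays into classes with three properties.

- **(P1)** Delays in the same class differ by some $e$ with $|e|<K$ and $\rho(e)=O(1)$.
- **(P2)** Any $K$ consecutive delays meet $O(N)$ classes.
- **(P3)** For every $d_0$, the set $\{d:\rho(d-d_0)\le R\}$ meets $O(R^3)$ classes.

We give three designs. To check (P3), we use that the average of $\|e\omega\|^2$ over an interval of length $\ell$ is $\gtrsim\min\{1,e^2\ell^2\}$.

*One cell.* Take $F=\mathbb T$ and singleton classes. Then $N=K$, and $\rho(e)^2=2E$ for $e\neq0$. White messages use these classes in every design.

*Narrow bands.* Take $F_u=\pm[\theta,\theta+\frac1{2J})$ with $\theta=\frac u{2J}$ and $0\le u<J$. Classify $d$ by $\lfloor d\sqrt E/J\rfloor$ and $\lfloor\sqrt E\,(d\theta\bmod1)\rfloor$. Then (P1) follows from (4), and (P2) holds with $N=KE/J$. If $\rho(e)\le R$, then $|e|\lesssim RJ/\sqrt E$, and hence $\|e\theta\|\lesssim R/\sqrt E$. This gives (P3).

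*Farey arcs.* Let $Q=\min\{J,\lfloor(K\sqrt E)^{1/2}\rfloor\}$. The Farey dissection of order $Q$ partitions $\mathbb T$ into arcs around the reduced fractions $a/q$ with $q\le Q$. Each arc extends between $1/(2qQ)$ and $1/(qQ)$ on either side of its fraction [14, §3.8].

Let $F_q$ be the union of the arcs with denominator $q$. With Euler's function $\varphi$, we have $|F_q|\ge\varphi(q)/(qQ)\gtrsim1/(J\log n)$. Classify $d$ by
$$d\bmod q,\qquad\lfloor d/K\rfloor,\qquad\lfloor d\sqrt E/(qQ)\rfloor.$$
Then (P1) follows from (4), and (P2) holds with $N=Q+K\sqrt E/Q$.

If $\rho(e)\le R$, then $|e|\lesssim R^2K$ and $|e|\lesssim RqQ/\sqrt E$. Consequently, the average of $\|ea/q\|^2$ over reduced residues $a$ is $o(1)$. By the formula for Ramanujan sums, the average of $\cos(2\pi ea/q)$ is $\mu(q')/\varphi(q')$, where $q'=q/\gcd(q,e)$ and $\mu$ is the Möbius function. This is at most $1/2$ unless $q\mid e$. So $q\mid e$, and (P3) follows.

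Choose the design with the smallest $N$. Then $N\lesssim n^{\psi(\kappa)+\eta}$. Moreover, the largest covariance norm $b$ satisfies
$$bE\lesssim PJE\log n\lesssim n^{-\eta}\log n.$$
Gaussian concentration gives $\|x\|^2=E+o(1)\le nP'$ w.o.p. for each sent codeword.

### Step 2: Mutual informations

Identify the true hypothesis with $[K]$. Let $\Sigma=\Sigma_{[K]}$, and let $\Sigma^{\rm w}$ be the contribution of the white users. Put $B=P\operatorname{diag}(k_\ell)$, which is both the mean and the diagonal of $\Sigma$.

W.o.p. the types are *regular*, meaning that there are $(\eta+o(1))K$ white users and
$$\|\Sigma-B\|=o(1),\qquad\|\Sigma^{\rm w}-\eta B\|=o(1),\qquad\|\Sigma-B\|_F^2\le K.\tag{5}$$

The first two bounds follow from the matrix Bernstein inequality [15]. For independent centered symmetric $m\times m$ matrices with $\|A_i\|\le b$ and $\|\sum\mathbb EA_i^2\|\le v$, it states that
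$$\Pr\Big(\Big\|\sum A_i\Big\|\ge t\Big)\le2m\exp\Big(-\frac{t^2}{2v+2bt/3}\Big).\tag{6}$$
Here $v\le b\sigma$. For the third bound, $\mathbb E\|\Sigma-B\|_F^2\le KbE$, and changing one type changes the norm by at most $2\sqrt{bE}$. The bounded differences inequality then applies.

**Lemma 4.** There is $c>0$ such that, for regular types and every $S\subseteq[K]$, with $s=|S|$ and $j=\min\{s,K-s\}$,
$$I_S:=\tfrac12\log\det(\mathbf I+\Sigma_S)\ge\frac sKnC(\sigma)+2cjE+\frac cK\Gamma(d)\mathbf 1\{s>K/2\}-O(K).$$

The proof is in Appendix D. The white users are needed here, because they absorb random differences in load between the cells.

### Step 3: The decoder

Choose one representative from each class. Call $(m,\hat d)$ *admissible* if $\hat d$ is a representative for the type of $m$, $\|x_m\|^2\le nP'$, and
$$\langle Y,T_{\hat d}x_m\rangle\ge\max\Big\{E/2,\ \max_{e}\langle Y,T_ex_m\rangle-\log^2n\Big\}.$$
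Accept $h$ if all its pairs are admissible, at most $2\eta K$ of them are white, and every nonempty $S\subseteq h$ satisfies
$$\imath_S(h)\ge\gamma_s(\hat d):=\frac sKnC(\sigma)+cjE+\frac cK\Gamma(\hat d)\mathbf 1\{s>K/2\}-C_1K.\tag{7}$$
Here $\hat d$ is the full delay vector of $h$, and $C_1$ is a large constant. The decoder outputs the messages of any accepted hypothesis.

Consider a sent codeword $x$ with delay $d_i$, and let $V_e=T_ex-T_{d_i}x$. Given $x$ and regular types, $Y-T_{d_i}x$ is centered Gaussian with covariance of norm $O(1)$. Hence, w.o.p. and for all $e$,
$$\big|\langle Y,V_e\rangle+\tfrac12\|V_e\|^2\big|\le\|V_e\|\log n.$$
Gaussian concentration also gives $\big|\|V_e\|-\rho(e-d_i)\big|\le1$ and $\langle Y,T_{d_i}x\rangle=(1+o(1))E$ w.o.p.

It follows that $\max_e\langle Y,V_e\rangle\le\frac12\log^2n$. By (P1), the representative $d_i'$ of $d_i$ has $\langle Y,V_{d_i'}\rangle\ge-O(\log n)$, so it is admissible.

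Conversely, an admissible $\hat d$ has $\langle Y,V_{\hat d}\rangle\ge-\log^2n$, which forces $\rho(\hat d-d_i)\le R$. By (P3), each sent message has $O(\log^3n)$ admissible delays.

### Step 4: The rounded true hypothesis is accepted

Write $\imath_S$ for (1) at the true delays. Given the types, its mean is $I_S$.

For $s\le K/2$, apply Lemma 1 with $V=sE$ and $a=s\log^2n$. For $s>K/2$, the chain rule writes $\imath_S$ as $\imath_{[K]}$ minus the information density between $X_{S^c}$ and $Y$. Apply Lemma 1 to the first term with $(V,a)=(2n,\log^2n)$, and to the second with $(jE,j\log^2n)$. Since $\sqrt n\log n=o(K)$, a union bound gives, w.o.p. and for all $S$,
$$\imath_S\ge I_S-o(jE)-o(K).$$

Let $h'$ have the true messages and the delays $d_i'$. Put $\Xi_S=\sum_{i\in S}(T_{d_i}-T_{d_i'})x_{W_i}$. The vector $\Xi_{[K]}$ has covariance of trace $O(K)$ and norm at most $4Kb$, and it is independent of $Z$. Thus w.o.p.
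$$f_0(Z+\Xi_{[K]})\ge e^{-O(K)}f_0(Z).$$

Let $\Sigma'_S$ be the covariance under $h'$. Given the types and the codewords in $S^c$, the ratio
$$f_{\Sigma'_S}(Z+X_S+\Xi_{S^c})\big/f_{\Sigma_S}(Z+X_S)$$
has mean one. It is therefore at most $e^K$ for all $S$, except with probability $(2/e)^K$.

So $\imath_S(h')\ge\imath_S-O(K)$. Also $\Gamma(d')\le\Gamma(d)+K^2$ by (P1). With Lemma 4, $h'$ satisfies (7) w.o.p.

### Step 5: Wrong hypotheses

Let $\Delta=\log N+3\eta\log n$ and $M=\lfloor Ke^{nC(\sigma)/K-\Delta}\rfloor$. Condition on all types, the sent codewords and $Y$. If $S$ is the set of unsent entries of $h$, then $e^{\imath_S(h)}$ has conditional mean one. So $h$ is accepted with probability at most $e^{-\gamma_s(\hat d)}$.

Suppose $s>K/2$. There are at most $2^K(eM/s)^s\le e^{O(K)}(M/K)^s$ message sets. For each permitted set, summing over the center $z$ in $\Gamma$ and using (P2) gives
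$$\sum_{\hat d}e^{-c\Gamma(\hat d)/K}\le(D+1)\,e^{O(K)}N^KK^{2\eta K}.$$
Since $cE\ge\Delta$, we have $s\Delta+cjE\ge K\Delta$. The total probability is at most $e^{O(K)-\eta K\log n}$.

Suppose $s\le K/2$. By Step 3, there are $(\log n)^{O(K)}$ choices for the retained messages and their admissible delays. There are at most $(M/K)^sn^{2s}$ choices for the unsent pairs. The total is at most
$$\exp\big(O(K\log\log n)+2s\log n-csE\big).$$
This is below $e^{-K}$ once $s\ge s_0:=C_2K(\log\log n)/E$, with $C_2$ large. Thus w.o.p. fewer than $s_0$ messages are lost.

### Step 6: One codebook for all delays

Regard the codebook $\mathcal C$ as $M$ independent entries, each a type and a codeword. A *failure* means that a sent codeword violates the power constraint, or $h'$ is rejected, or a hypothesis with at least $s_0$ unsent messages is accepted. Let $p_d(\mathcal C)$ be the failure probability. We have shown that $\mathbb Ep_d=n^{-\omega(1)}$.

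Given the messages and the noise, a failure is witnessed by at most $2K$ entries, each sent or admissible. Fix one witness for each failure. Let $w_m(\mathcal C)$ be the probability of a failure whose witness contains $m$. Then $\sum_mw_m\le2K$, and for every $\mathcal C'$,
$$p_d(\mathcal C')\ge p_d(\mathcal C)-\sum_{m:\,\mathcal C_m\ne\mathcal C'_m}w_m(\mathcal C).\tag{8}$$

Fix entry $m$. The probability that $m$ has an admissible delay when it is not sent is a $[0,1]$-valued U-statistic of order $K$ in the other entries. Its mean is $n^{-\omega(1)}$, because for regular types a Gaussian correlation of variance $O(E)$ must exceed $E/2$.

By Hoeffding's inequality [16], this statistic exceeds its mean by $t$ with probability at most $e^{-2\lfloor(M-1)/K\rfloor t^2}$. Since $M=e^{\Theta(E)}$, with probability $1-o(1)$ we have $w_m\le2n^{-10}$ for all $m$ and $d$. In that case $\sum_mw_m^2\le4n^{-9}$.

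Talagrand's inequality [17] states that $\Pr(\mathcal A)\Pr(\operatorname{dist}(\mathcal C,\mathcal A)\ge t)\le e^{-t^2/4}$, where dist is the convex distance. Take $\mathcal A=\{p_d\le n^{-2}\}$, which has probability at least $1/2$. By (8), a codebook with $\sum w_m^2\le4n^{-9}$ and $p_d\ge2n^{-2}$ is at convex distance at least $n^{5/2}/2$ from $\mathcal A$. A union bound over the $(D+1)^K$ delay vectors gives one codebook with $p_d<2n^{-2}$ for all $d$.

At the encoder, replace the codewords that violate the power constraint by zero. Then
$$\epsilon\le s_0/K+2n^{-2}+K^2/M.$$
Hence $\epsilon\log M=O(\log\log n)$ and $\log(M/K)\ge L_n-4\eta\log n-O(1)$. Letting $\eta\to0$ sufficiently slowly completes the proof. ∎

## Appendix C: Proof of Theorem 3

Put $E=nP'$ and $n'=n+K$. Draw the delays independently and uniformly from $\{0,\dots,K-1\}$, which is allowed for large $n$. Only the first $n'$ output symbols matter.

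The sorted delay vector takes at most $4^K$ values. Fano's inequality for lists therefore gives, with or without delay information,
$$K(1-\epsilon)\log\frac MK\le I(W;Y)+O(K).$$
Since $I(W,d;Y)\le n'C(\sigma)$,
$$I(W;Y)=I(W,d;Y)-I(d;Y\mid W)\le n'C(\sigma)-K\log K+K\,H(d_1\mid Y,W_1).$$
Because $\psi<1$, the theorem is immediate unless
$$I(W,d;Y)\ge nC(\sigma)-K\log n.\tag{9}$$
Assume (9). It remains to prove
$$H(d_1\mid Y,W_1)\le(\kappa-\psi+o(1))\log n.\tag{10}$$

### Step 1: The output is nearly white

Let
$$h(\lambda)=C(\sigma)+C'(\sigma)(\lambda-\sigma)-C(\lambda)\gtrsim\min\{(\lambda-\sigma)^2,|\lambda-\sigma|\}.$$
Every $n'\times n'$ matrix $X\succeq0$ with $\operatorname{tr}X\le n\sigma$ satisfies
$$\tfrac12\log\det(\mathbf I+X)\le n'C(\sigma)-C'(\sigma)(n\sigma-\operatorname{tr}X)-\operatorname{tr}h(X).\tag{11}$$

Write $x=x_{W_1}$, $u_e=T_ex$ and $\mathbf R=\mathbb E\,u_{d_1}u_{d_1}^\top$. Let $\Pi$ project onto the eigenvectors of $K\mathbf R$ with eigenvalues above $2\sigma$. We have $I(W,d;Y)\le\frac12\log\det(\mathbf I+K\mathbf R)$, so (9) and (11) give
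$$\mathbb E\|x\|^2\ge E-O(\log n),\qquad\operatorname{tr}(\Pi\mathbf R)=O(\log n).\tag{12}$$

The divergence of the law of $Y-\mathbb EY$ from $\mathcal N(0,(1+\sigma)\mathbf I)$ is at most $n'C(\sigma)-I(W,d;Y)=O(K\log n)$. Talagrand's transportation inequality [18] bounds the squared quadratic Wasserstein distance by $2(1+\sigma)$ times this divergence. So any copy of $Y-\mathbb EY$ can be written as $G+H$ with
$$G\sim\mathcal N(0,(1+\sigma)\mathbf I),\qquad\mathbb E\|H\|^2=O(K\log n).$$

### Step 2: The delay is identified up to an almost period

Let $\rho_x(e)$ be the distance in $\ell^2(\mathbb Z)$ between $x$ and its shift by $e$. This function is subadditive in $e$. Define
$$\nu(x)=\sum_{|e|<K}(1+\rho_x(e))^{-4}.$$

A receiver that knows $W_1$ can add a simulated independent user to $Y$ and subtract $\mathbb EY$. It obtains $u_{d_1}+G+H$, where $(G,H)$ is as above and independent of $(W_1,d_1)$. It then ranks the delays $e$ by the correlation of this vector with $\Pi^\perp u_e$.

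Put $\xi_e=\langle H,\Pi^\perp u_e\rangle$. Then $\mathbb E\xi_{d_1}^2\le\frac{2\sigma}K\mathbb E\|H\|^2=O(\log n)$. With $V=u_e-u_{d_1}$, the score of $e$ minus the score of $d_1$ is
$$-\tfrac12\|V\|^2-\langle\Pi u_{d_1},V\rangle+\langle G,\Pi^\perp V\rangle+\xi_e-\xi_{d_1}.$$

With probability $1-o(1)$, we have $\|\Pi u_{d_1}\|\le\log n$, $|\xi_{d_1}|\le\log n$, and $|\langle G,\Pi^\perp V\rangle|\le\|V\|\log n$ for all $e$. On this event, a nonnegative score difference implies $\|V\|\le9\log n$ or $\xi_e\ge\|V\|^2/4$. The rank of $d_1$ is then $O(\mathcal L)$, where
$$\mathcal L=\sum_{e=0}^{K-1}\frac{\log^4n+\xi_e^2}{(1+\rho_x(e-d_1))^4}\ge1.$$

Averaging over $d_1$ first gives $\mathbb E[\mathcal L/\nu(x)]\le\log^4n+\mathbb E\xi_{d_1}^2$. Also, a random rank $r\in[K]$ has entropy at most $\mathbb E\log r+\log(1+\log K)$, by comparison with the law proportional to $1/r$. Data processing and Jensen's inequality now yield
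$$H(d_1\mid Y,W_1)\le\mathbb E\log\nu(x)+o(\log n).$$

### Step 3: Almost periods are rare

**Lemma 5.** Under (9), for every fixed $\eta>0$, $\Pr\big(\nu(x)>Kn^{2\eta-\psi}\big)=o(1)$, uniformly over codes.

The proof is in Appendix E. Since $\nu\le2K$, the lemma implies (10), and Theorem 3 follows. ∎

## Appendix D: Proof of Lemma 4

Let $g(\lambda)=C(\lambda)-\lambda C(\sigma)/\sigma$. This function is strictly concave and vanishes at $0$ and $\sigma$. Since $\operatorname{tr}\Sigma_S=sE$,
$$I_S-\tfrac sKnC(\sigma)=\operatorname{tr}g(\Sigma_S).$$

For any $\chi$ with bounded second derivative on $[0,2\sigma]$, we claim that
$$\operatorname{tr}\chi(\Sigma)\ge\operatorname{tr}\chi(B)-O(K).\tag{13}$$
Indeed, $\chi(\lambda)+C_3\lambda^2$ is convex for some constant $C_3$. The spectrum of $\Sigma$ majorizes its diagonal $B$. Finally, $\operatorname{tr}\Sigma^2-\operatorname{tr}B^2=\|\Sigma-B\|_F^2\le K$.

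We first show that
$$\operatorname{tr}g(\Sigma_S)\ge c_1jE-O(K).\tag{14}$$

*Case 1: $S$ contains at most three quarters of the white users.* By (5), $\|\Sigma_S\|\le(1-\eta/4+o(1))\sigma$. On this range $g(\lambda)\gtrsim\lambda$, which gives (14).

*Case 2: $S$ contains more than three quarters of them.* Then $\Sigma_S\succeq\eta B-(\eta/4+o(1))\sigma\mathbf I$. Because $k_\ell+k_{\ell+n}=K$, the $n$ largest entries of $B$ are at least $\sigma/2$, and the others are at most $\sigma/2$.

Let $\lambda_i\le\mu_i$ be the decreasingly ordered eigenvalues of $\Sigma_S$ and $\Sigma$. Then $\lambda_i\ge a:=\eta\sigma/5$ for $i\le n$, and $\mu_i\le2\sigma/3$ for $i>n$.

Choose $c_1>0$ so small that $g_1(\lambda)=g(\lambda)-c_1(\sigma-\lambda)$ is positive at $a$. Choose $0<\tau<\sigma/3$ such that $g_1\le g_1(a)$ on $[\sigma-\tau,\infty)$. Let $\chi$ be $g_1$ multiplied by a smooth cutoff that rises from $0$ at $\sigma-\tau$ to $1$ at $\sigma$.

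Then $\chi\ge0$ on $[0,\sigma]$ and $\chi=0$ on $[0,2\sigma/3]$. By concavity, for $a\le\lambda\le\mu$,
$$g_1(\lambda)\ge\min\{g_1(a),g_1(\mu)\}\ge\chi(\mu).$$
Therefore, using (13),
$$\operatorname{tr}g(\Sigma_S)\ge\sum_{i\le n}g(\lambda_i)\ge c_1(n\sigma-sE)+\operatorname{tr}\chi(\Sigma)\ge c_1(K-s)E-O(K).$$
This proves (14).

Now let $s>K/2$. By (13) and Lemma 2, $\operatorname{tr}g(\Sigma)\ge\beta_K\Gamma(d)-O(K)$, where $\beta_K\asymp1/K$. Also $I_S\ge I_{[K]}-\frac12\operatorname{tr}\Sigma_{S^c}$. Hence
$$\operatorname{tr}g(\Sigma_S)\ge\beta_K\Gamma(d)-jE/2-O(K).$$
Combine this with (14), giving it a small constant weight. ∎

## Appendix E: Proof of Lemma 5

A proper progression of rank $r$ is a set $\{a_0+\sum_{i=1}^rz_ia_i:0\le z_i\le n_i\}$ of integers in which all the displayed sums are distinct. Write $lA$ for the $l$-fold sumset of $A$. We use the following case of [12, Theorem 3.12].

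> There are constants $C_0,c_0>0$ with this property. If $A\subseteq[K]$, $|A|\ge2$ and $l^4|A|\ge C_0K$, then $lA$ contains a proper progression of some rank $r\in\{1,\dots,4\}$ with at least $c_0l^r|A|$ elements.

Call $x$ *exceptional* if $\nu(x)>Kn^{2\eta-\psi}$ and $\|x\|^2\ge E/2$. Let $\delta$ be the probability that $x$ is exceptional. By (12), it suffices to show $\delta=o(1)$.

### Step 1: An exceptional codeword has a concentrated spectrum

Split the sum $\nu(x)$ dyadically in $1+\rho_x$. For some $t\ge1$, the set $A=\{1\le e<K:\rho_x(e)\le t\}$ satisfies
$$|A|\ge t^4Kn^{\eta-\psi}.$$
Since $|A|\le K$ and $n^\psi\lesssim E^2$, we have $t=o(\sqrt E)$. Put $l=\lfloor\sqrt E/(2t)\rfloor$. Then $l^4|A|\gtrsim Kn^\eta$, and $|A|\gtrsim n^\eta$ because $\psi\le\kappa$. Let $\mathcal G\subseteq lA$ be the progression supplied by the theorem.

Every $e\in\mathcal G$ has $\rho_x(e)\le\sqrt E/2$. So the autocorrelation of $x$ at lag $e$ is at least $\frac34\|x\|^2$. Define
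$$m(\omega)=\operatorname*{avg}_{e\in\mathcal G}\cos2\pi e\omega,\qquad F_{\mathcal G}=\{\omega:m(\omega)\ge\tfrac12\}.$$
With $\hat x$ the Fourier transform of $x$, we have $\int|\hat x|^2m\ge\frac34\|x\|^2$ and $\int m^2=1/(2|\mathcal G|)$. Therefore
$$\int_{F_{\mathcal G}}|\hat x|^2\ge\frac E4,\qquad|F_{\mathcal G}|\le\frac2{|\mathcal G|}.\tag{15}$$

Call $\mathcal G$ *long* if $|\mathcal G|\ge c_2n^\eta K/E$, for a small constant $c_2$. If $r\ge2$, then $|\mathcal G|\gtrsim EKn^{\eta-\psi}$, so $\mathcal G$ is long. If $r=1$, then $|\mathcal G|\gtrsim\sqrt EKn^{\eta-\psi}$, so $\mathcal G$ is long whenever $\psi\le\frac32(1-\kappa)$.

In the remaining case, $r=1$ and $\psi\le\frac14(1+\kappa)$, so that $n^{2\psi}\lesssim K\sqrt E$. The step $q$ of $\mathcal G$ satisfies $q\lesssim lK/|\mathcal G|\lesssim n^{\psi-\eta}$. Summing the geometric series gives
$$F_{\mathcal G}\subseteq\{\omega:\|q\omega\|\le1/|\mathcal G|\}.$$
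Taking the union over $q$, all the sets $F_{\mathcal G}$ with $\mathcal G$ not long lie in one fixed set $F_1$, with
$$|F_1|\lesssim\frac{n^{2\psi-2\eta}}{K\sqrt E}=o(1).$$

### Step 2: Removing common frequencies

Let $U=\mathcal G$ for an exceptional codeword. Otherwise let $U=\varnothing$ and $F_U=\varnothing$. Then $U$ is a function of the message and takes $n^{O(1)}$ values.

Let $F_2$ be the set of $\omega$ with $\Pr(U\text{ is long},\ \omega\in F_U)>E/K$. By (15) and Markov's inequality, $|F_2|\lesssim n^{-\eta}$. Put $F^*=F_1\cup F_2$.

For symmetric $F$, let $\Theta(F)$ be the $n'\times n'$ Toeplitz matrix with symbol $\mathbf 1_F$. It satisfies $0\preceq\Theta(F)\preceq\mathbf I$, $\operatorname{tr}\Theta(F)=n'|F|$ and $u_e^\top\Theta(F)u_e=\int_F|\hat x|^2$. By (12),
$$\operatorname{tr}\big(\Theta(F^*)\mathbf R\big)\le\operatorname{tr}(\Pi\mathbf R)+\frac{2\sigma}Kn'|F^*|=o(E).$$

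Set $\Theta_U=\Theta(F_U\setminus F^*)$, $\bar\Theta=\mathbb E\Theta_U$ and $\mathbf R_U=\mathbb E[u_{d_1}u_{d_1}^\top\mid U]$. Then
$$\mathbb E\operatorname{tr}(\Theta_U\mathbf R_U)\ge\frac{\delta E}4-o(E),\qquad\bar\Theta\preceq\frac EK\mathbf I,\qquad\|\Theta_U\|_F^2\lesssim n^{-\eta}E^2.\tag{16}$$

### Step 3: Concentrated spectra reduce the mutual information

Let $U_i$ be the label of user $i$, and put $X=\sum_i\mathbf R_{U_i}$. The users are independent given their labels, and the labels have total entropy $O(K\log n)$. Hence
$$I(W,d;Y)\le O(K\log n)+\tfrac12\mathbb E\log\det(\mathbf I+X).$$
By (9) and (11), $\mathbb E\operatorname{tr}h(X)=O(K\log n)$.

Split $X-\sigma\mathbf I=X_1+X_2$ according to whether the eigenvalue of $X$ is at most $2\sigma$ or above it. Then $X_2\succeq0$ and
$$\mathbb E\|X_1\|_F^2+\mathbb E\operatorname{tr}X_2=O(K\log n).$$

Test against $\Psi=\sum_i(\Theta_{U_i}-\bar\Theta)$. Independence, (16) and $E=o(K)$ give
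$$\mathbb E\operatorname{tr}\big(\Psi(X-\sigma\mathbf I)\big)=K\big(\mathbb E\operatorname{tr}(\Theta_U\mathbf R_U)-\operatorname{tr}(\bar\Theta\mathbf R)\big)\ge KE\big(\delta/4-o(1)\big).\tag{17}$$

On the other hand, $\mathbb E\|\Psi\|_F^2\lesssim Kn^{-\eta}E^2$. By Cauchy–Schwarz,
$$\mathbb E|\operatorname{tr}(\Psi X_1)|\lesssim KE\sqrt{n^{-\eta}\log n}=o(KE).$$

By (6) with $b=1$ and $v=E$, we have $\|\Psi\|\le\sqrt E\log n$ except with probability $n^{-\omega(1)}$. The bounds $\|\Psi\|\le K$ and $\operatorname{tr}X_2\le n\sigma$ always hold. Therefore
$$\mathbb E|\operatorname{tr}(\Psi X_2)|\lesssim K\sqrt E\log^2n=o(KE).$$
Comparison with (17) gives $\delta=o(1)$. ∎

## References

[1] Y. Polyanskiy, "A perspective on massive random-access," in *Proc. IEEE ISIT*, 2017, pp. 2523–2527.

[2] R. C. Yavas, V. Kostina, and M. Effros, "Gaussian multiple and random access channels: Finite-blocklength analysis," *IEEE Trans. Inf. Theory*, vol. 67, no. 11, 2021.

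[3] T. Cover, R. McEliece, and E. Posner, "Asynchronous multiple-access channel capacity," *IEEE Trans. Inf. Theory*, vol. 27, no. 4, 1981.

[4] J.-S. Wu, P.-H. Lin, M. A. Mross, and E. A. Jorswieck, "Worst-case per-user error bound for asynchronous unsourced multiple access," in *Proc. IEEE ISIT*, 2024, pp. 3207–3212.

[5] J.-S. Wu, P.-H. Lin, M. A. Mross, and E. A. Jorswieck, "Wrap-decoding in asynchronous unsourced multiple access with and without delay information," arXiv:2501.12294, 2025.

[6] A. Fengler, A. Lancho, K. Narayanan, and Y. Polyanskiy, "On the advantages of asynchrony in the unsourced MAC," arXiv:2305.06985, 2023.

[7] M. Ozates, M. Kazemi, G. Liva, and D. Gündüz, "Fully asynchronous unsourced random access over fading channels," arXiv:2512.19468, 2025.

[8] A. Karami and D. Trukhachev, "An approach to asynchronous unsourced random access," arXiv:2609.00236, 2026.

[9] S. Shahi, D. Tuninetti, and N. Devroye, "The strongly asynchronous massive access channel," arXiv:1807.09934, 2018.

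[10] Y. Polyanskiy and Y. Wu, "Wasserstein continuity of entropy and outer bounds for interference channels," *IEEE Trans. Inf. Theory*, vol. 62, no. 7, 2016.

[11] V. Y. F. Tan, "Second-order asymptotics for the Gaussian multiple-access channel at corner points," arXiv:2608.18231, 2026.

[12] E. Szemerédi and V. Vu, "Long arithmetic progressions in sumsets: Thresholds and bounds," *J. Amer. Math. Soc.*, vol. 19, 2006; arXiv:math/0507539.

[13] A. Ostrowski, "Sur la détermination des bornes inférieures pour une classe des déterminants," *Bull. Sci. Math.*, vol. 61, 1937.

[14] G. H. Hardy and E. M. Wright, *An Introduction to the Theory of Numbers*. Oxford University Press.

[15] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.

[16] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.

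[17] M. Talagrand, "Concentration of measure and isoperimetric inequalities in product spaces," *Publ. Math. IHÉS*, vol. 81, 1995.

[18] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, vol. 6, 1996.
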